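\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\indicator}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Prob}{\operatorname{\mathbf{P}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Mer}{\mathfrak{M}}
\newcommand{\Cau}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Recovering a L\'evy process\\ from its optimal stopping thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimal stopping thresholds for the rewards $x^+$, $(x^+)^2$ and $(x^+)^3$, assumed finite and regarded as functions of the discount rate, determine the underlying L\'evy process. We work with non-monotone processes that are lattice or have a characteristic exponent bounded away from zero at infinity. Among those with an exponential moment of some non-zero order, the three thresholds determine the law, and the first two determine it up to an explicit correspondence between different lattice spans. The exponential moment can be replaced by Carleman's condition, while in a regular moment class that violates this condition no finite number of power rewards suffices. A process with a Gaussian part and exponential moments on both sides is determined by two thresholds among all L\'evy processes. As an illustration, we exhibit a simple random walk and a pure jump Kou process that only the third threshold tells apart.
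\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, polynomial rewards, inverse problem, Wiener--Hopf factorization}

{AMS MSC: 60G40, 60G51}

\section{Introduction}

\cite{dlt} discovered that a random walk with reward $x^+$ should be stopped at the expected value of its overall maximum. \cite{mordecki} proved the corresponding result for L\'evy processes. For the reward $(x^+)^n$ the threshold is the positive root of an Appell polynomial of the maximum, as shown by \cite{ns} for random walks and by \cite{ks} in continuous time. \cite{surya} treated general rewards by means of an averaging function, and \cite{ly} proved that increasing logconcave rewards lead to one-sided solutions. \cite{mm} computed the averaging function of an arbitrary polynomial of degree $n$. Their recursion shows that a one-sided solution has a threshold that depends on the process only through the first $n$ moments of its maximum $M$ up to an exponential time. For instance, the thresholds for $x^+$ and $(x^+)^2$ are $\E M$ and $\E M+\sqrt{\operatorname{\mathbf{var}}M}$.

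These formulas seem to retain very little of the process, and one may ask how much is really lost. Inverse stopping problems of this kind have been solved for diffusions by \cite{aj}, \cite{eh}, \cite{hk} and \cite{klimmek}, where the unknown process is recovered from an ordinary differential equation. For processes with jumps in both directions, the closest results belong to fluctuation theory. \cite{vigon} asked whether a L\'evy process is determined by its upward space-time Wiener--Hopf factor, that is, by the whole law of $M$ for every discount rate. \cite{cd} proved this for several classes, among them classes with exponential moments, and \cite{kw} proved it for every process that is not non-increasing. The datum in these theorems is a function of two variables. A different datum, the sequence of return probabilities of a lattice walk with bounded steps, was studied by \cite{zhou}, \cite{larsen} and \cite{bgm}.

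Our first aim is to show that three functions of one variable are enough. We consider non-monotone processes that are either lattice or satisfy a weak form of Cram\'er's condition, and call them admissible. Among admissible processes with an exponential moment on at least one side, the thresholds for the linear, quadratic and cubic rewards determine the law (Theorem \ref{th:exp}). Equivalently, the law is determined by the three functions $t\mapsto\E(X_t^+)^k$, $k=1,2,3$. Hence, in this class, three stopping problems fix the solution of all the others. We also find all the pairs in the class that share the first two thresholds. They are related by a Cayley transform, which changes the lattice span.

Our second aim is to find out which assumption on the tails is really needed. For admissible processes with finite moments of all orders, three thresholds determine all the moments (Theorem \ref{th:moments}). In a regular moment class, Carleman's condition then separates two extreme situations: either three thresholds suffice, or no finite number does (Theorem \ref{th:carleman}). Finally, a process with a Gaussian part and exponential moments on both sides is determined by two thresholds, with no assumption on the competing process (Theorem \ref{th:all}). Our results use much less data than the theorem of \cite{kw}, but they do not contain it, as it needs neither moments nor admissibility.

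Three ingredients of the proofs have precedents. The division of a difference of squares by a difference, in order to continue a function analytically, appears in \cite{ul}; see also Section 3 of \cite{kw}. The study of the local inverses of the generating function through large time behavior is the starting point of \cite{larsen}. The Cayley transform is the classical link between Toeplitz and Wiener--Hopf operators, see \cite{devinatz}.

Section 2 states the results and translates thresholds into cumulants. Section 3 deals with exponential moments, Section 4 with heavier tails, and Section 5 with jump diffusions. Examples are given in Section 6.

\section{Formulation of the problem and main results}

Let $X=\{X_t\}_{t\geq0}$ be a real L\'evy process. We write $\E_x$ for the expectation when $X_0=x$, and $\E=\E_0$. The set
$$
J=\{\theta\in\R\colon \E e^{\theta X_1}<\infty\}
$$
is an interval that contains $0$. For $\re z\in J$ we have $\E e^{zX_t}=e^{t\psi(z)}$, where
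$$
\psi(z)=az+\frac{\sigma^2}{2}z^2+\int_\R\left(e^{zy}-1-zy\indicator_{\{|y|<1\}}\right)\Pi(dy),
$$
and $\re\psi(z)\leq\psi(\re z)$ (Theorem 25.17 in \cite{sato}). Objects related to a second process $\tilde X$ carry a tilde.

For a discount rate $r>0$ and $n=1,2,\dots$ define the value function and the threshold by
$$
V_n(x)=\sup_\tau\E_x e^{-r\tau}(X_\tau^+)^n\indicator_{\{\tau<\infty\}},
\qquad
x_n(r)=\inf\{x>0\colon V_n(x)=x^n\},
$$
where $\tau$ runs over the stopping times. If $\E(X_1^+)^n=\infty$, both are infinite. We say that $X$ and $\tilde X$ have \emph{the same thresholds up to degree $n$} if
$$
x_k(r)=\tilde x_k(r)<\infty,\qquad k=1,\dots,n,
$$
for all $r$ in a set with an accumulation point in $(0,\infty)$.

The process $X$ is \emph{admissible} if it satisfies the following two conditions.
\begin{itemize}
\item[(A)] Neither $X$ nor $-X$ has non-decreasing paths.
\item[(B)] Either $X$, started at $0$, lives on $h\Z$ for some $h>0$, or
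$\liminf_{|\xi|\to\infty}|\psi(i\xi)|>0$.
\end{itemize}
The \emph{span} $h$ of $X$ is the largest possible $h$ in the first case, and $h=0$ in the second. The second case holds if $\sigma>0$, if $\Pi$ has a non-zero absolutely continuous part, or if $X$ has bounded variation and non-zero drift. Put
$$
w_h(z)=\frac2h\tanh\frac{hz}2\quad(h>0),\qquad w_0(z)=z,
$$
and define the \emph{Cayley exponent} of $X$ on the imaginary axis by $\Phi=\psi\circ w_h^{-1}$. Thus $\Phi=\psi$ if $h=0$, and
$$
\Phi(i\xi)=\psi\Big(\frac{2i}h\arctan\frac{h\xi}2\Big)\quad\text{if $h>0$}.
$$
The pair $(\Phi,h)$ determines the law of $X$.

\begin{theorem}\label{th:exp}
Let $X$ and $\tilde X$ be admissible, with $J\neq\{0\}$ and $\tilde J\neq\{0\}$.
\par\noindent{\rm(a)} If they have the same thresholds up to degree $3$, they have the same law.
\par\noindent{\rm(b)} Assume that $X_1^+$ and $\tilde X_1^+$ are square integrable. The processes have the same thresholds up to degree $2$ if and only if $\Phi=\tilde\Phi$. When $h=\tilde h$, this means that they have the same law.
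\end{theorem}

\begin{theorem}\label{th:moments}
Let $X$ and $\tilde X$ be admissible, with finite moments of all orders. Assume that they have the same thresholds up to degree $3$, or the same span and the same thresholds up to degree $2$. Then $\E X_1^k=\E\tilde X_1^k$ for all $k$.
\end{theorem}

A positive sequence $\omega=(\omega_k)_{k\geq0}$ is \emph{regular} if $\omega_0=1$, $\omega_k/k!$ is logconvex, and $\omega_{k+1}\leq C^{k+1}\omega_k$ for some $C$. Let $\mathcal L(\omega)$ be the class of admissible processes such that
$$
\int_{|y|>1}|y|^k\,\Pi(dy)\leq C^{k+1}\omega_k\quad\text{for all $k$},
$$
with a constant $C$ that depends on the process.

\begin{theorem}\label{th:carleman}
Let $\omega$ be regular.
\par\noindent{\rm(a)} If $\sum_{k\geq1}\omega_k^{-1/k}=\infty$, two processes in $\mathcal L(\omega)$ with the same thresholds up to degree $3$ have the same law.
\par\noindent{\rm(b)} If $\sum_{k\geq1}\omega_k^{-1/k}<\infty$, then for every $n$ there are two symmetric processes in $\mathcal L(\omega)$, with $\sigma>0$, that have different laws and the same thresholds up to degree $n$.
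\end{theorem}

\begin{theorem}\label{th:all}
Assume that $\sigma>0$ and that $0$ is an interior point of $J$. Every L\'evy process with the same thresholds as $X$ up to degree $2$ has the law of $X$.
\end{theorem}

\begin{remark}
Condition (A) cannot be removed: by Proposition \ref{prop:cumulants} below, the first $n$ thresholds of a subordinator depend only on the first $n$ moments of $X_1$. We do not know whether (B) can be removed. It excludes, for instance, a compound Poisson process with jumps $1$ and $-\sqrt2$ and no drift.
\end{remark}

We now express the thresholds in terms of the process. Let $M$ be the supremum of $X$ up to an independent exponential time of parameter $r$. By the Wiener--Hopf factorization (Chapter VI in \cite{bertoin}, Chapter 6 in \cite{kyprianou}), for $\re z\leq0$,
\begin{align}
\log\E e^{zM}&=\int_0^\infty \frac{e^{-rt}}t\,\E\big(e^{zX_t^+}-1\big)dt,\label{eq:wh}\\
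\frac1{\E e^{zM}}&=1-dz-\int_0^\infty(e^{zy}-1)\Lambda(dy).\label{eq:ladder}
\end{align}
Here $d\geq0$ and $\Lambda$ are the drift and the L\'evy measure of the ladder height process, normalized to have killing rate one. Put
$$
G_k(t)=\E(X_t^+)^k.
$$
If $G_k(1)<\infty$, then, separating the jumps larger than one in absolute value, we see that $G_k$ is continuous and $G_k(t)\leq C(\sqrt t+t^k)$. By \eqref{eq:wh}, the $k$-th cumulant of $M$ is
\begin{equation}\label{eq:kappa}
\kappa_k(r)=\int_0^\infty\frac{e^{-rt}}t\,G_k(t)\,dt.
\end{equation}
This function is holomorphic for $\re r>0$. We write $K_k=\kappa_k/(k-1)!$.

The first statement below is the result of \cite{ns} and \cite{ks}. We include the short argument.

\begin{proposition}\label{prop:cumulants}
Assume that $X$ is not non-increasing and $\E(X_1^+)^n<\infty$. Then $x_n(r)$ is the only positive root of the polynomial $Q_n$ defined by $\E_xQ_n(M)=x^n$. For two such processes the following are equivalent:
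\par\noindent{\rm(i)} they have the same thresholds up to degree $n$;
\par\noindent{\rm(ii)} $K_k(r)=\tilde K_k(r)$ for all $r>0$ and $k\leq n$;
\par\noindent{\rm(iii)} $G_k(t)=\tilde G_k(t)$ for all $t>0$ and $k\leq n$.
\end{proposition}

\begin{proof}
The polynomial $Q_n(x)$ is the $n$-th derivative of $e^{zx}/\E e^{zM}$ at $z=0-$. By \eqref{eq:ladder},
$$
Q_n(x)=x^n-\sum_{k=1}^n\binom nk\ell_kx^{n-k},\qquad \ell_k\geq0,\quad\ell_1=\E M>0.
$$
So $Q_n(x)/x^n$ increases strictly from $-\infty$ to $1$ on $(0,\infty)$. Hence $Q_n$ has one positive root $x^*$, is negative on $(0,x^*)$, and increases on $[x^*,\infty)$. The non-negative function $V(x)=\E_xQ_n(M)\indicator_{\{M\geq x^*\}}$ equals $x^n$ for $x\geq x^*$, and
$$
V(x)-x^n=-\E_xQ_n(M)\indicator_{\{M<x^*\}}>0\quad\text{for $0<x<x^*$}.
$$
Theorem 1 in \cite{mm} states that such a function, built from a non-decreasing averaging function, is the value function if it dominates the reward. Therefore $V=V_n$ and $x^*=x_n(r)$.

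Now $Q_k(x)+\kappa_k$ is a polynomial in $x,\kappa_1,\dots,\kappa_{k-1}$. So, for each $r$, the vectors $(x_1,\dots,x_n)$ and $(\kappa_1,\dots,\kappa_n)$ determine each other. The equivalences follow from \eqref{eq:kappa}, the identity theorem, and the uniqueness of Laplace transforms.
\end{proof}

In particular,
\begin{equation}\label{eq:explicit}
\kappa_1=x_1,\quad\kappa_2=(x_2-x_1)^2,\quad\kappa_3=(x_3-x_1)^3-3(x_2-x_1)^2(x_3-x_1).
\end{equation}

\section{Processes with an exponential moment}

The idea is to continue $K_k$ towards negative discount rates, up to its first singularity that is not a pole. At that point only one root of $\psi(z)=r$ matters.

\subsection{The singular part of the cumulants}

For an admissible process of span $h$, put $\eta=h^2/4$, $H_1=1/w_h$ and $H_{k+1}=-H_k'/k$. Then
\begin{equation}\label{eq:H}
H_2=H_1^2-\eta,\qquad H_3=H_1^3-\eta H_1.
\end{equation}
If $h=0$ we have $H_k(z)=z^{-k}$. If $h>0$ we have $H_k(z)=\sum_{j\in\Z}(z+2\pi ij/h)^{-k}$ for $k\geq2$. Let
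$$
L_c=\{c+i\xi\colon|\xi|\leq\pi/h\}
$$
be oriented upwards. It is a whole line when $h=0$. We start from
\begin{equation}\label{eq:inversion}
\frac{k!}{2\pi i}\int_{c+i\R}\frac{e^{zx}}{z^{k+1}}\,dz=(x^+)^k-x^k\indicator_{\{c<0\}},\qquad c\neq0.
\end{equation}
Assume $G_k(1)<\infty$. We substitute $x=X_t$, take the expectation and the Laplace transform in $t$, and use that $\psi$ has period $2\pi i/h$ when $h>0$. For $c\in J\setminus\{0\}$ and $\re r>\max(0,\psi(c))$ this gives
\begin{equation}\label{eq:contour}
K_k'(r)=\frac1{2\pi i}\int_{L_c}\frac{H_k'(z)}{r-\psi(z)}\,dz+R_k'(r)\indicator_{\{c<0\}},
\end{equation}
where $(k-1)!\,R_k(r)=\int_0^\infty t^{-1}e^{-rt}\E X_t^k\,dt$ is a polynomial in $1/r$. Formulas of this type go back to \cite{bd}.

\begin{lemma}\label{lem:away}
Let $X$ be admissible, $\gamma\in J$ and $\delta>0$. Then $|\psi(z)-\psi(\gamma)|$ is bounded away from zero on $\{z\in L_\gamma\colon|z-\gamma|\geq\delta\}$.
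\end{lemma}

\begin{proof}
Assume that $\psi(\gamma+i\xi_j)\to\psi(\gamma)$ with $\delta\leq|\xi_j|\leq\pi/h$. Taking real parts, we get $\sigma=0$ and $\int|e^{i\xi_jy}-1|^2e^{\gamma y}\Pi(dy)\to0$. Hence
$$
\psi(\gamma+i\xi_j)-\psi(\gamma)-\psi(i\xi_j)=\int(e^{i\xi_jy}-1)(e^{\gamma y}-1)\Pi(dy)\to0.
$$
Indeed, the integral over $|y|\leq N$ tends to zero by the Cauchy--Schwarz inequality, and the rest is uniformly small when $N$ is large. So $\psi(i\xi_j)\to0$. By (B) the sequence $\xi_j$ is bounded, and a limit point $\xi$ satisfies $\psi(i\xi)=0$. Then $X$ lives on $(2\pi/|\xi|)\Z$. As $2\pi/|\xi|>h$, this contradicts the definition of the span.
\end{proof}

Assume now that $X$ is admissible and $J\neq\{0\}$. Extended by $+\infty$ outside $J$, the function $\psi$ is lower semicontinuous on $\R$. By (A) it is strictly convex on $J$ and tends to $+\infty$ at $\pm\infty$. So it has a unique minimizer $\gamma\in J$, and we put
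$$
r_0=\psi(\gamma)\leq0.
$$
We call a sign $\eps=\pm1$ \emph{available} if $\gamma+\eps\delta\in J$ for small $\delta>0$. At least one sign is available. For such a sign, and $r>r_0$ close to $r_0$, let $\zeta_\eps(r)$ be the real root of $\psi(z)=r$ on that side of $\gamma$. By convexity,
\begin{equation}\label{eq:convex}
|\zeta_\eps(r)-\gamma|\geq c\,(r-r_0)\quad\text{for some $c>0$}.
\end{equation}

For real $\rho$, let $\Mer(\rho)$ be the set of functions that coincide, on some interval $(\rho,\rho+\delta)$, with a function meromorphic in a complex neighborhood of $\rho$. Identifying functions that agree on such an interval, $\Mer(\rho)$ is a field.

\begin{lemma}\label{lem:singular}
Let $X$ be admissible, with $J\neq\{0\}$ and $G_k(1)<\infty$. Then $K_k$ extends meromorphically to $\re r>r_0$, and for each available sign
$$
K_k-\eps H_k(\zeta_\eps)\in\Mer(r_0).
$$
\end{lemma}

\begin{proof}
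If $\gamma=0$, then $r_0=0$ and no extension is needed. Otherwise the extension is given by \eqref{eq:contour} with $c=\gamma$.

Let $\eps=1$. We claim that, for small $\delta$ and every $r>r_0$, the equation $\psi(z)=r$ has only real roots in the half disc $\{\re z>\gamma,\ |z-\gamma|\leq\delta\}$. The function $\varphi(z)=\psi(\gamma+z)-r_0$ is the exponent of a L\'evy process with L\'evy measure $\Pi_\gamma(dy)=e^{\gamma y}\Pi(dy)$. It is finite and non-negative to the right of $0$, so this process has a finite mean $m_\gamma\geq0$. Therefore
$$
\frac{\varphi(z)}z=m_\gamma+\frac{\sigma^2}2z+\int_0^\infty(1-e^{-zy})\Pi_\gamma(-\infty,-y)\,dy+\int_0^\infty(e^{zy}-1)\Pi_\gamma(y,\infty)\,dy.
$$
Let $z=x+i\xi$ with $x,\xi>0$. The imaginary part of the first integral is the integral of $\sin\xi y$ against a non-increasing non-negative function, so it is non-negative. The second integral is holomorphic near $0$ and real on the real axis, and it either vanishes identically or has a positive derivative at $0$. So its imaginary part is also non-negative when $|z|\leq\delta$. Thus $\im(\varphi(z)/z)\geq0$, while $\im((r-r_0)/z)<0$. Together with complex conjugation, this proves the claim.

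We take $\delta<\pi/h$, and also $\delta<|\gamma|$ if $\gamma\neq0$. By Lemma \ref{lem:away}, and because the zeros of $\psi-r_0$ in the open half disc are isolated, we can choose $\delta$ so that $\psi\neq r_0$ on the half circle $\{\re z\geq\gamma,\ |z-\gamma|=\delta\}$. Let $\Sigma$ be obtained from $L_\gamma$ by replacing the diameter with this half circle. Then $|\psi-r_0|$ is bounded away from zero on $\Sigma$, so
$$
A(r)=\frac1{2\pi i}\int_\Sigma\frac{H_k'(z)}{r-\psi(z)}\,dz
$$
is holomorphic near $r_0$.

Fix $r>r_0$ close to $r_0$, and $c\in(\gamma,\zeta_1(r))$. In the strip $\gamma\leq\re z\leq c$ we have $\re\psi(z)\leq\psi(c)<r$. Hence \eqref{eq:contour} holds for these $r$ and $c$: directly if $\gamma=0$, and by a shift of $L_\gamma$ otherwise. Now deform $L_c$ into $\Sigma$. The swept region consists of the part of the strip outside the half disc and the part of the half disc to the right of $L_c$. The only singularity in it is the simple pole $\zeta_1(r)$. The horizontal sides cancel by periodicity if $h>0$, and vanish at infinity if $h=0$. The residue theorem gives
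$$
\frac1{2\pi i}\int_{L_c}\frac{H_k'(z)}{r-\psi(z)}\,dz=A(r)+\frac{H_k'(\zeta_1(r))}{\psi'(\zeta_1(r))}=A(r)+\frac d{dr}H_k(\zeta_1(r)),
$$
and it remains to integrate in $r$. For $\eps=-1$ we apply the claim to $-X$ and use the left half disc. The pole is crossed in the opposite direction, which changes the sign.
\end{proof}

We will use Landau's theorem: the abscissa of convergence of the Laplace transform of a positive measure on $[0,\infty)$, if finite, is a singular point (Theorem II.5b in \cite{widder}).

\begin{lemma}\label{lem:true}
Let $X$ be admissible, with $J\neq\{0\}$.
\par\noindent{\rm(a)} If $\gamma$ is an endpoint of $J$, the restriction of $\psi$ to $J$ has no holomorphic extension to a neighborhood of $\gamma$.
\par\noindent{\rm(b)} For each available sign, $H_1(\zeta_\eps)\notin\Mer(r_0)$.
\end{lemma}

\begin{proof}
(a) Let $\gamma$ be, say, the left endpoint. Then $\E e^{zX_1}\indicator_{\{X_1\geq0\}}$ is holomorphic near $\gamma$, while $\E e^{zX_1}\indicator_{\{X_1<0\}}$ has abscissa of convergence $\gamma$. Landau's theorem applies.

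(b) Otherwise the bounded function $w_h(\zeta_\eps)$ extends holomorphically to $r_0$. As $w_h'(\gamma)\neq0$, so does $\zeta_\eps$, and $\zeta_\eps'(r_0)\neq0$ by \eqref{eq:convex}. The inverse function extends $\psi$ holomorphically from one side of $\gamma$, with a non-zero derivative at $\gamma$. This is impossible if the minimizer $\gamma$ is interior to $J$, and contradicts (a) if it is an endpoint.
\end{proof}

\subsection{Uniqueness and reconstruction}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Assume that $K_1=\tilde K_1$ and $K_2=\tilde K_2$. By Lemmas \ref{lem:singular} and \ref{lem:true}, $K_1$ is meromorphic for $\re r>r_0$ but not at $r_0$. So $r_0=\tilde r_0$. Write $\Mer=\Mer(r_0)$.

\emph{Step 1: some sign is available for both processes.} If not, we may assume that only $+1$ is available for $X$, and only $-1$ for $\tilde X$. Put $u=H_1(\zeta_1)$ and $\tilde u=\tilde H_1(\tilde\zeta_{-1})$. By Lemma \ref{lem:singular} and \eqref{eq:H}, both $u+\tilde u$ and $u^2+\tilde u^2$ belong to $\Mer$. Hence so does $(u-\tilde u)^2$. As $u\notin\Mer$, we have $u-\tilde u\notin\Mer$, so this square has odd order at $r_0$. Consequently, with $s=\sqrt{r-r_0}$, there is a function $W$ meromorphic at $0$ such that
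$$
W(s)=1/u=w_h(\zeta_1(r)),\qquad W(-s)=1/\tilde u=w_{\tilde h}(\tilde\zeta_{-1}(r)).
$$
These formulas show that $W$ is holomorphic at $0$, and that $W(-s)<W(0)<W(s)$ for small $s>0$. So $W-W(0)$ has a zero of odd order. By \eqref{eq:convex} this order is at most two, hence it is one. Then $s$ is a holomorphic function of $\zeta_1$ near $\gamma$, and so is $\psi=r_0+s^2$. This contradicts Lemma \ref{lem:true}(a).

\emph{Step 2: identification of the roots.} Take a common sign $\eps$, and put $u=H_1(\zeta_\eps)$ and $\tilde u=\tilde H_1(\tilde\zeta_\eps)$. Now $u-\tilde u$ and $u^2-\tilde u^2$ belong to $\Mer$. If $u-\tilde u$ were not zero, we would have
$$
2u=\frac{u^2-\tilde u^2}{u-\tilde u}+(u-\tilde u)\in\Mer,
$$
against Lemma \ref{lem:true}(b). So $u=\tilde u$. If also $K_3=\tilde K_3$, then \eqref{eq:H} gives $(\eta-\tilde\eta)u\in\Mer$, and therefore $h=\tilde h$.

\emph{Step 3: $\Phi=\tilde\Phi$.} The function $b(r)=w_h(\zeta_\eps(r))=w_{\tilde h}(\tilde\zeta_\eps(r))$ is continuous and strictly monotone on an open interval. Fix $r_1$ in this interval with $b(r_1)\neq0$, say $b(r_1)>0$; the other case is symmetric. If $h>0$, then $\psi(z)$ is a function of
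$$
e^{hz}=\frac{2+hw}{2-hw},\qquad w=w_h(z).
$$
So, for any $h$, $\Phi$ extends holomorphically to the image under $w_h$ of the strip $0<\re z<\zeta_\eps(r_1)$, and is continuous up to the imaginary axis. This image is the right half plane minus a closed disc (a half plane if $h=0$) that is symmetric about the real axis and has $b(r_1)$ as its leftmost real point. The same holds for $\tilde\Phi$, and one of the two domains contains the other. The identity $\Phi(b(r))=r=\tilde\Phi(b(r))$ shows that the two functions agree on a real interval in the smaller domain. Hence they agree on that domain, and on the imaginary axis. This proves (a) and the necessity in (b).

\emph{Step 4: sufficiency in (b).} Let $\Phi=\tilde\Phi$. We may assume $h\neq\tilde h$. One of the processes is lattice, so $\Phi$ is bounded, and both are compound Poisson (Corollary I.3 in \cite{bertoin}). Fix $r>0$. The function $f(z)$ in \eqref{eq:wh} is then bounded for $\re z\leq0$. Its analogue $g(z)$, with $-X_t^-$ in place of $X_t^+$, is bounded for $\re z\geq0$. By Frullani's integral, $f+g=\log(r/(r-\psi))$ on the imaginary axis.

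When $h>0$ both functions have period $2\pi i/h$. So, in all cases, they are bounded holomorphic functions of $w=w_h(z)$ in the respective half planes, continuous up to the imaginary axis. On this axis
$$
f\circ w_h^{-1}-\tilde f\circ w_{\tilde h}^{-1}=\tilde g\circ w_{\tilde h}^{-1}-g\circ w_h^{-1}.
$$
By the theorems of Morera and Liouville both sides are constant, and they vanish at $0$. As $w_h^{-1}(w)=w+O(w^3)$, an expansion at $w=0-$ gives $\kappa_1=\tilde\kappa_1$ and $\kappa_2=\tilde\kappa_2$.
\end{proof}

When the minimum of $\psi$ is interior, the process is recovered in closed form from the functions \eqref{eq:explicit}.

\begin{corollary}\label{cor:formula}
Let $X$ be admissible, with $G_3(1)<\infty$ and $\gamma$ interior to $J$. For $k\leq3$ the function $s\mapsto K_k(r_0+s^2)$, defined for small $s>0$, extends to a function $F_k$ meromorphic at $0$. With $\Delta_k(s)=F_k(s)-F_k(-s)$, we have
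$$
h^2=\Delta_1^2+3\frac{\Delta_2^2}{\Delta_1^2}-4\frac{\Delta_3}{\Delta_1},
\qquad
\zeta_{\pm1}(r_0+s^2)=w_h^{-1}\Big(\frac{2\Delta_1}{\Delta_2\pm\Delta_1^2}\Big).
$$
\end{corollary}

\begin{proof}
As $\psi'(\gamma)=0<\psi''(\gamma)$, we have $\zeta_{\pm1}(r_0+s^2)=\zeta(\pm s)$ with $\zeta$ holomorphic at $0$. By Lemma \ref{lem:singular}, $F_k(s)-H_k(\zeta(s))$ is meromorphic and even. Put $u_\pm=H_1(\zeta(\pm s))$. Then \eqref{eq:H} gives
$$
\Delta_1=u_+-u_-,\qquad\Delta_2=u_+^2-u_-^2,\qquad\Delta_3=u_+^3-u_-^3-\eta\Delta_1,
$$
and we solve for $u_\pm$ and $\eta$.
\end{proof}

\begin{corollary}\label{cor:walks}
Consider the random walks $S_n$ whose step $Y$ takes both signs, satisfies $\E(Y^+)^3<\infty$ and $\E e^{\theta Y}<\infty$ for some $\theta\neq0$, and either lives on some $h\Z$ or satisfies $\liminf_{|\xi|\to\infty}|1-\E e^{i\xi Y}|>0$. In this class the law of $Y$ is determined by the three sequences $\E(S_n^+)^k$, $k=1,2,3$. It is also determined by the three sequences $\E\max(0,S_1,\dots,S_n)^k$, $k=1,2,3$.
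\end{corollary}

\begin{proof}
Run the walk with an independent Poisson clock of rate one. The resulting process is admissible, with $\psi(z)=\E e^{zY}-1$. The first sequences give $G_1,G_2,G_3$, and the second give the first three moments of $M$ for every $r$. Apply Proposition \ref{prop:cumulants} and Theorem \ref{th:exp}(a).
\end{proof}

\section{Heavier tails}

\subsection{Identification of the moments}

Without exponential moments the contour must stay on the imaginary axis. Lemma \ref{lem:singular} is replaced by a local formula, and Lemma \ref{lem:true} by a large deviation argument.

\begin{lemma}\label{lem:local}
Let $X$ be admissible, with $\E|X_1|^k<\infty$, and let $0<\delta<\pi/h$. Then
$$
K_k(r)-\frac1{2\pi i\,r^k}\int_{-i\delta}^{i\delta}\frac{\psi(z)^kH_k(z)}{r-\psi(z)}\,\psi'(z)\,dz\in\Mer(0).
$$
\end{lemma}

\begin{proof}
Multiply \eqref{eq:inversion} by $e^{-cx}$, with $c>0$, and argue as for \eqref{eq:contour}. By monotone convergence, for $r>0$,
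$$
K_k'(r)=\lim_{c\downarrow0}\frac1{2\pi i}\int_{L_0}\frac{H_k'(z+c)}{r-\psi(z)}\,dz.
$$
Integrate by parts on $[-i\delta,i\delta]$. By Lemma \ref{lem:away}, the boundary terms and the integral over the rest of $L_0$ converge to functions holomorphic at $r=0$. What remains, apart from the factor $1/2\pi i$, is the derivative in $r$ of
$$
\int_{-i\delta}^{i\delta}\frac{H_k(z+c)}{r-\psi(z)}\,\psi'(z)\,dz
=\sum_{j=1}^k\frac{C_j(c)}{r^j}+\frac1{r^k}\int_{-i\delta}^{i\delta}\frac{\psi(z)^kH_k(z+c)}{r-\psi(z)}\,\psi'(z)\,dz,
$$
where the $C_j(c)$ do not depend on $r$. The last term and its derivative converge as $c\downarrow0$, by dominated convergence, because $|\psi(z)|\leq C|z|\leq C|z+c|$. So the derivative of the finite sum converges for every $r>0$. Hence each $C_j(c)$ converges, and integration in $r$ gives the result.
\end{proof}

\begin{lemma}\label{lem:landau}
Let $X$ be any L\'evy process with $\E X_1^+<\infty$. If $K_1\in\Mer(0)$, then $J\neq\{0\}$.
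\end{lemma}

\begin{proof}
Put $m=\E X_1\in[-\infty,\infty)$. If $m>0$, then $K_1(r)-m/r$ is the function $K_1$ of $-X$. So we may assume $m\leq0$. The law of large numbers gives $G_1(t)/t\to0$ as $t\to\infty$. Thus $rK_1(r)\to0$ as $r\downarrow0$, and $K_1$ is holomorphic at $0$. By Landau's theorem,
\begin{equation}\label{eq:decay}
\int_1^\infty t^{-1}e^{bt}G_1(t)\,dt<\infty\quad\text{for some $b>0$}.
\end{equation}
If $J=\{0\}$, the Legendre transform of $\psi$ vanishes identically. Cram\'er's theorem on the line needs no moment assumption (Theorem 2.2.3 in \cite{dz}), and gives $\Prob(X_n>n)=e^{-o(n)}$. For $n\leq t\leq n+1$ we have
$$
G_1(t)\geq\Prob(X_n>n)\,\Prob\Big(\inf_{s\leq1}X_s>1-n\Big),
$$
which contradicts \eqref{eq:decay}.
\end{proof}

We also need the theorems of Plemelj and Privalov (Chapter 2 in \cite{mus}). Let $\Gamma$ be a simple oriented $C^\infty$ arc with $0$ in its interior, let $f\in C^\infty(\Gamma)$, and put
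$$
\Cau f(s)=\frac1{2\pi i}\int_\Gamma\frac{f(v)}{s-v}\,dv.
$$
Near $0$, this function extends continuously to $\Gamma$ from each side, and the limit from the right of $\Gamma$ minus the limit from the left equals $f$. After integration by parts the same continuity holds for all the derivatives. So on each closed side $\Cau f$ has an asymptotic expansion at $0$ in powers of $s$. The difference of the two expansions is the expansion of $f$ along $\Gamma$.

\begin{proof}[Proof of Theorem \ref{th:moments}]
Let $m=\E X_1$. As $t\to\infty$, $G_1(t)$ is of order $t$ if $m>0$, of order $\sqrt t$ if $m=0$, and bounded if $m<0$. The last fact follows from $(y-c)^+\leq y^2/(4c)$, with $y=X_t-mt$ and $c=|m|t$. So $m$ and $\tilde m$ are both zero or have the same sign.

\emph{Case $m=0$.} For small $\delta$, the function $v(z)=z\sqrt{\psi(z)/z^2}$ is smooth on $[-i\delta,i\delta]$, with $v'(0)>0$. It maps this segment onto an arc $\Gamma$ that crosses $0$ vertically upwards. Let $z(v)$ be its inverse, and $f_k(v)=v^{2k}H_k(z(v))$. For $r=s^2$,
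$$
\frac{\psi'(z)\,dz}{r-\psi(z)}=\frac{dv}{s-v}+\frac{dv}{-s-v}.
$$
By Lemma \ref{lem:local}, for small $s>0$, the function $s^{2k}K_k(s^2)$ equals $\Cau f_k(s)+\Cau f_k(-s)$ plus a meromorphic function of $s^2$. The points $s$ and $-s$ lie to the right and to the left of $\Gamma$. Hence the expansion of $K_k(s^2)$ as $s\downarrow0$ is that of $H_k(z(s))$ plus an even series.

Let $U$ be the formal Laurent series of $H_1(z(s))$. We have shown that $K_1$, $K_2$ and $K_3$ determine the odd parts of $U$, $U^2$ and $U^3-\eta U$, respectively. As $U$ has a simple pole, $U_{\rm odd}\neq0$. Moreover $(U^2)_{\rm odd}=2U_{\rm odd}U_{\rm even}$. So $K_1$ and $K_2$ determine $U$, and then $K_3$ determines $\eta$. Finally, $U$ and $h$ determine the Taylor series of $z(v)=w_h^{-1}(1/U)$, and hence that of $\psi=v^2$.

\emph{Case $m\neq0$.} Let $\eps$ be the common sign of the means. For small $\delta$, the arcs $\Gamma=\psi([-i\delta,i\delta])$ and $\tilde\Gamma=\tilde\psi([-i\delta,i\delta])$ cross $0$ vertically, upwards if $\eps=1$ and downwards otherwise. In a small square $D$ centered at $0$ they are graphs $\re r=p(\im r)$ and $\re r=\tilde p(\im r)$. From now on, left and right refer to the real axis.

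By Lemma \ref{lem:local}, for small $r>0$,
$$
K_k(r)=r^{-k}\Cau f_k(r)+A_k(r),\qquad f_k(v)=v^kH_k(\psi^{-1}(v)),
$$
where $A_k$ is meromorphic in $D$ with no pole except possibly $0$. The right hand side continues $K_k$ to the part of $D$ to the right of $\Gamma$. To the left of $\Gamma$ it defines another function $B_k$, and
\begin{equation}\label{eq:jump}
\eps(K_k-B_k)=H_k\circ\psi^{-1}\quad\text{on $\Gamma\setminus\{0\}$}.
\end{equation}
The same holds for $\tilde X$, with the same $K_k$ and a function $\tilde B_k$. Here $k\leq3$, or $k\leq2$ under the second hypothesis, in which case the statements involving $k=3$ are omitted.

Let $\Gamma_*$ be the graph of $\min(p,\tilde p)$, and let $D_+$ and $D_-$ be the parts of $D$ to its right and left. The two continuations of $K_k$ agree to the right of both arcs, so $K_k$ is holomorphic in $D_+$. The functions $B_k$ and $\tilde B_k$ are holomorphic in $D_-$. All of them are continuous up to $\Gamma_*\setminus\{0\}$, and have asymptotic Laurent expansions at $0$, with finitely many negative powers, on the respective closed sides.

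Put $U=\eps(K_1-B_1)$. By \eqref{eq:H} and \eqref{eq:jump},
\begin{equation}\label{eq:relations}
\eps(K_2-B_2)=U^2-\eta,\qquad\eps(K_3-B_3)=U^3-\eta U
\end{equation}
on $\Gamma\setminus\{0\}$. These identities also hold on $\Gamma_*\setminus\{0\}$. Indeed, a point of $\Gamma_*$ outside $\Gamma$ is on the boundary of a component of $\{\tilde p(\im r)<\re r<p(\im r)\}$. In this component both sides are holomorphic, and they agree on a boundary arc contained in $\Gamma$, so they agree throughout. Likewise, the analogue of \eqref{eq:relations} for $\tilde U=\eps(K_1-\tilde B_1)$ holds on $\Gamma_*\setminus\{0\}$.

Define, in $D_-$,
$$
d_1=\eps(\tilde B_1-B_1),\quad d_2=\eps(\tilde B_2-B_2)+\eta-\tilde\eta,\quad d_3=\eps(\tilde B_3-B_3),
$$
and put $S=U+\tilde U=\eps(2K_1-B_1-\tilde B_1)$. On $\Gamma_*\setminus\{0\}$ we have $U-\tilde U=d_1$. Subtracting the two versions of \eqref{eq:relations}, we obtain there
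\begin{equation}\label{eq:linear}
d_1S=d_2,\qquad\big(3d_2-2(\eta-\tilde\eta)\big)S=4d_3-d_1^3+2(\eta+\tilde\eta)d_1.
\end{equation}

Suppose that one of the coefficients of $S$ in \eqref{eq:linear} has a non-zero expansion. Its modulus is then bounded below by a power of $|r|$ near $0$ in the closure of $D_-$. Dividing by it, we see that $K_1$ agrees on $\Gamma_*$, near $0$, with a function that is holomorphic on the left and grows at most as a power of $1/|r|$. As $\Gamma_*$ is a Lipschitz graph, Morera's theorem continues $K_1$ to a punctured neighborhood of $0$. By the growth bound, $K_1\in\Mer(0)$. Lemma \ref{lem:landau} shows that both processes have an exponential moment, and by Theorem \ref{th:exp} they have the same law.

In the remaining case $d_1$ has zero expansion. By the first identity in \eqref{eq:linear}, so has $d_2$. Then $h=\tilde h$, either by hypothesis or because the second coefficient has zero expansion. By \eqref{eq:jump}, $H_1\circ\psi^{-1}$ and $H_1\circ\tilde\psi^{-1}$ have the same expansion. So $\psi$ and $\tilde\psi$ have the same Taylor series.
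\end{proof}

\subsection{Carleman's condition}

For a regular $\omega$, let $C^\omega$ denote the Denjoy--Carleman class of smooth functions that satisfy $|f^{(k)}|\leq C^{k+1}\omega_k$ on each compact set. It contains the real analytic functions, and is closed under products, composition and inversion of diffeomorphisms (Section 4 in \cite{bm}). If $\sum\omega_k^{-1/k}<\infty$, it contains non-zero non-negative functions supported in any given interval (Section 1.3 in \cite{hormander}).

\begin{proof}[Proof of Theorem \ref{th:carleman}]
(a) By Theorem \ref{th:moments} the two processes have the same cumulants. Those of order two or more are the moments of the finite measure $\sigma^2\delta_0+y^2\Pi(dy)$. By regularity, its moment of order $2k$ is at most $C^{k+1}\omega_{2k}$. As $\omega_k^{1/k}$ is non-decreasing, $\sum\omega_{2k}^{-1/(2k)}=\infty$. Carleman's criterion shows that this measure is the same for both processes. So are the means, and hence the laws.

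(b) We rearrange a non-monotone exponent. Start from
$$
\Psi_0(\xi)=\xi^2+A(1-\cos\xi),\qquad 2A>4\pi^2(n+1)^2,
$$
and choose a regular value $\lambda_0$ of $\Psi_0$ between $4\pi^2(n+1)^2$ and $2A$. For $j=1,\dots,n+1$, the interval $(2\pi j,2\pi j+\pi)$ contains a point where $\Psi_0=\lambda_0$ and $\Psi_0'>0$. Let $\xi_j(\lambda)$ be the corresponding local inverses, defined on a small open interval $I$ that contains $\lambda_0$. Consider the system
\begin{equation}\label{eq:sums}
\tilde\xi_{n+1}=\xi_{n+1}(\lambda)+\theta,\qquad
\sum_{j=1}^{n+1}\tilde\xi_j^{-k}=\sum_{j=1}^{n+1}\xi_j(\lambda)^{-k},\quad k=1,\dots,n.
\end{equation}
Its Jacobian in $\tilde\xi_1,\dots,\tilde\xi_n$ is a non-zero multiple of a Vandermonde determinant. So, after shrinking $I$, it has a solution that is analytic in $(\lambda,\theta)$ for small $\theta$ and equals $\xi_j(\lambda)$ at $\theta=0$.

Substitute $\theta=b(\lambda)$, where $b\in C^\omega$ is non-zero, compactly supported in $I$, and small in the $C^1$ norm. We obtain increasing $C^\omega$ diffeomorphisms $\tilde\xi_j\colon I\to\xi_j(I)$, equal to $\xi_j$ near the ends of $I$. Let $\tilde\Psi_0$ be the even function that is the inverse of $\tilde\xi_j$ on each $\xi_j(I)$, and equals $\Psi_0$ on the rest of $[0,\infty)$. The difference $\tilde\Psi_0-\Psi_0$ is a non-zero even function in $C^\omega$, with compact support in $|\xi|>1$. By Fourier inversion,
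$$
\tilde\Psi_0(\xi)-\Psi_0(\xi)=\int(1-\cos\xi y)f(y)\,dy,\qquad|y|^k|f(y)|\leq C^{k+1}\omega_k,
$$
with $f$ real and even.

The function $f$ changes sign, so we add a L\'evy density that dominates it without disturbing the rearrangement. Take an even non-negative $\chi\in C^\omega$, supported in $[-1/2,1/2]$, whose Fourier transform satisfies $\hat\chi\geq1$ on $[-1,1]$. Put
$$
f^*(y)=\sup_{|y'-y|\leq1}|f(y')|,\qquad q=f^**\hat\chi^2.
$$
Then $q$ is even and $q\geq2|f|$. The functions $f^*$ and $\hat\chi^2$ satisfy bounds of the same form as $f$, so regularity gives $\int|y|^kq(y)dy\leq C^{k+1}\omega_k$. The Fourier transform of $q$ vanishes for $|\xi|\geq1$. Hence $\Psi_1(\xi)=\int(1-\cos\xi y)q(y)dy$ is constant there.

Define $X$ and $\tilde X$ by $\psi(i\xi)=-\Psi_0(\xi)-\Psi_1(\xi)$ and $\tilde\psi(i\xi)=-\tilde\Psi_0(\xi)-\Psi_1(\xi)$. As $q+f\geq0$, these are two different symmetric processes in $\mathcal L(\omega)$, with $\sigma^2=2$. Their exponents agree near $0$, so they have the same moments. By symmetry, $G_k=\tilde G_k$ for even $k$. For odd $k$ there is a constant $c_k$ such that
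$$
|x|^k=c_k\int_0^\infty\Big(\cos\xi x-\sum_{2l<k}\frac{(-1)^l(\xi x)^{2l}}{(2l)!}\Big)\frac{d\xi}{\xi^{k+1}}.
$$
Therefore, for odd $k\leq n$,
\begin{align*}
2\big(G_k(t)-\tilde G_k(t)\big)
&=c_k\,e^{-t\Psi_1(1)}\sum_j\int_{\xi_j(I)}\big(e^{-t\Psi_0(\xi)}-e^{-t\tilde\Psi_0(\xi)}\big)\frac{d\xi}{\xi^{k+1}}\\
&=\frac{c_k}k\,e^{-t\Psi_1(1)}\int_Ie^{-t\lambda}\,\frac d{d\lambda}\sum_j\big(\tilde\xi_j(\lambda)^{-k}-\xi_j(\lambda)^{-k}\big)\,d\lambda.
\end{align*}
This vanishes by \eqref{eq:sums}, and Proposition \ref{prop:cumulants} completes the proof.
\end{proof}

\begin{remark}
The sequences $\omega_k=k!\prod_{j=1}^k\log^p(e+j)$, $p\geq0$, are regular. They fall under (a) for $p\leq1$ and under (b) for $p>1$.
\end{remark}

\section{Jump diffusions}

To prove Theorem \ref{th:all} we read the required properties of the competing process from its thresholds.

\begin{proof}[Proof of Theorem \ref{th:all}]
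Let $\tilde X$ be the other process. Its thresholds are positive and finite, so Proposition \ref{prop:cumulants} applies, and $G_k=\tilde G_k$ for $k=1,2$.

For any L\'evy process with $\E X_1^+<\infty$ we have $G_1(t)/\sqrt t\to\sigma/\sqrt{2\pi}$ as $t\downarrow0$. Indeed, removing the jumps larger than one in absolute value changes $G_1(t)$ by $O(t)$. After this, $X_t/\sqrt t$ is bounded in $L^2$ and converges in law to $N(0,\sigma^2)$. Hence $\tilde\sigma=\sigma>0$, and both processes are admissible with span zero.

If $\E X_1\neq0$, then $r_0<0$, and $K_1\in\Mer(0)$ by Lemma \ref{lem:singular}. Lemma \ref{lem:landau} gives $\tilde J\neq\{0\}$, and Theorem \ref{th:exp}(b) gives the result.

Assume now $\E X_1=0$, and put $v=\E X_1^2$. Then $G_1(t)\sim\sqrt{vt/2\pi}$ as $t\to\infty$. A positive mean of $\tilde X$ would make $\tilde G_1$ grow linearly. A negative one would make it bounded, because $\tilde X$ would be dominated by a process with negative mean and finite variance. So $\E\tilde X_1=0$. We use the identities
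\begin{equation}\label{eq:fourier}
x^+=\frac x2+\frac1{2\pi}\int_\R\frac{1-\cos\xi x}{\xi^2}\,d\xi,\qquad
(x^+)^2=\frac{x^2}2+\frac1\pi\int_\R\frac{\xi x-\sin\xi x}{\xi^3}\,d\xi.
\end{equation}
The first one gives
$$
\frac{\tilde G_1(t)}{\sqrt t}\geq\frac1{2\pi}\int_\R\Big(1-e^{t\re\tilde\psi(is/\sqrt t)}\Big)\frac{ds}{s^2}.
$$
If $\tilde X_1$ had infinite variance, the right hand side would tend to infinity by Fatou's lemma. So the variance is finite, and the asymptotics of $G_1$ show that it equals $v$.

We prove by induction on $j\geq1$ that $\tilde X_1$ has the same finite moments as $X_1$ up to order $2j$. This suffices, as the law of $X_1$ is determined by its moments. Assume the statement for $j$. Then
$$
D(\xi):=\psi(i\xi)-\tilde\psi(i\xi)=\int T(\xi y)(\Pi-\tilde\Pi)(dy),\qquad T(u)=e^{iu}-\sum_{l=0}^{2j}\frac{(iu)^l}{l!}.
$$
The function $(-1)^{j+1}\re T(u)$ lies between two positive multiples of $u^{2j}(1\wedge u^2)$, and $|\im T(u)|\leq Cu^{2j}(1\wedge|u|)$. For $0<\lambda\leq1$ put
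$$
N_\lambda(s)=\int_0^1\exp\Big(\frac{\psi(i\lambda s)-\theta D(\lambda s)}{\lambda^2}\Big)d\theta.
$$
We have $|N_\lambda(s)|\leq e^{-\sigma^2s^2/2}$, and $N_\lambda(s)\to e^{-vs^2/2}$ as $\lambda\downarrow0$. With $t=\lambda^{-2}$ and $\xi=\lambda s$, the difference $e^{t\psi(i\xi)}-e^{t\tilde\psi(i\xi)}$ equals $tD(\lambda s)N_\lambda(s)$. So \eqref{eq:fourier} gives
\begin{equation}\label{eq:two}
\int_\R\re\big(D(\lambda s)N_\lambda(s)\big)\frac{ds}{s^2}=0,\qquad
\int_\R\im\big(D(\lambda s)N_\lambda(s)\big)\frac{ds}{s^3}=0.
\end{equation}

Suppose that $\int y^{2j+2}\tilde\Pi(dy)=\infty$, and put
$$
\alpha=\int y^{2j}(1\wedge\lambda^2y^2)\tilde\Pi(dy),\qquad
\beta=\lambda+\int y^{2j}(1\wedge\lambda|y|)\tilde\Pi(dy).
$$
Then $\lambda^2=o(\alpha)$ as $\lambda\downarrow0$. By the Cauchy--Schwarz inequality, for every $R$,
$$
\beta\leq C_R\lambda+\Big(\alpha\int_{|y|>R}y^{2j}\tilde\Pi(dy)\Big)^{1/2},
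$$
so also $\beta^2=o(\alpha)$. The bounds on $T$, together with $|\im\psi(i\xi)|\leq C|\xi|^3$, give
\begin{gather*}
c(\lambda s)^{2j}(1\wedge s^2)\alpha-C(\lambda s)^{2j+2}\leq(-1)^j\re D(\lambda s)\leq C(\lambda s)^{2j}(1+s^2)\alpha,\\
|\im D(\lambda s)|\leq C(\lambda s)^{2j}(1+|s|)\beta,\qquad
|\im N_\lambda(s)|\leq C(1+|s|)^{2j+1}e^{-\sigma^2s^2/2}\beta,
\end{gather*}
with $c>0$. Multiply the first integrand in \eqref{eq:two} by $(-1)^j/(\lambda^{2j}\alpha)$. The result is bounded in absolute value by a fixed integrable function. Its lower limit as $\lambda\downarrow0$ is at least $c\,s^{2j-2}(1\wedge s^2)e^{-vs^2/2}$. Fatou's lemma then contradicts \eqref{eq:two}.

Thus $\tilde X_1$ has a finite moment of order $2j+2$, and
$$
D(\xi)=ib_1\xi^{2j+1}+b_2\xi^{2j+2}+o(\xi^{2j+2})\quad\text{as $\xi\to0$},
$$
with $b_1,b_2$ real. Moreover $|D(\xi)|\leq C|\xi|^{2j+1}$ on $\R$. Dividing the second identity in \eqref{eq:two} by $\lambda^{2j+1}$ and letting $\lambda\downarrow0$, we get $b_1=0$. Then $|D(\xi)|\leq C\xi^{2j+2}$, and the first identity, divided by $\lambda^{2j+2}$, gives $b_2=0$. This completes the induction.
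\end{proof}

\section{Examples}

The examples use the process with two-sided exponential jumps of \cite{kou}, whose exponent is
\begin{equation}\label{eq:kou}
\psi(z)=az+\frac{\sigma^2}2z^2+\mu\frac z{\alpha-z}-\nu\frac z{\beta+z},\qquad\mu,\nu,\alpha,\beta>0.
\end{equation}

\subsection{Example 1: Two thresholds characterize Kou's jump diffusion}

Let $\sigma>0$, and let $\rho_1<\rho_2$ be the positive roots of $\psi(z)=r$. The Wiener--Hopf factor is
$$
\E e^{zM}=\frac{1-z/\alpha}{(1-z/\rho_1)(1-z/\rho_2)},
$$
so that
$$
x_1(r)=\frac1{\rho_1}+\frac1{\rho_2}-\frac1\alpha,\qquad
x_2(r)=x_1(r)+\sqrt{\frac1{\rho_1^2}+\frac1{\rho_2^2}-\frac1{\alpha^2}}.
$$
By Theorem \ref{th:all}, no other L\'evy process has these two thresholds on an interval of discount rates, however short.

\subsection{Example 2: One threshold is not enough}

If $\E X_1=0$, then $\E X_t^+=\E X_t^-$, so $X$ and $-X$ have the same function $x_1(r)$. This applies to \eqref{eq:kou} with $\sigma>0$, $\alpha\neq\beta$ and $a=\nu/\beta-\mu/\alpha$, in which case $X$ and $-X$ have different laws. So the degree in Theorem \ref{th:all} cannot be lowered.

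\subsection{Example 3: The cubic reward is needed}

Let $X$ jump by $h$ at rate $\lambda_+>0$ and by $-h$ at rate $\lambda_->0$. With $\alpha=2/h$ and $w=w_h(z)$ we have $e^{hz}=(\alpha+w)/(\alpha-w)$. Hence
$$
\Phi(w)=2\lambda_+\frac w{\alpha-w}-2\lambda_-\frac w{\alpha+w}.
$$
This is the exponent \eqref{eq:kou} of a process $\tilde X$ of span zero, with $a=\sigma=0$, $\beta=\alpha$, $\mu=2\lambda_+$ and $\nu=2\lambda_-$. By Theorem \ref{th:exp}(b), the lattice walk $X$ and the process $\tilde X$ have the same linear and quadratic thresholds for every discount rate. So the degree in Theorem \ref{th:exp}(a) cannot be lowered.

As a check, take $h=1$, $\lambda_\pm=1$ and $r=1/2$. For $X$ we have $\Prob(M\geq k)=2^{-k}$, and the first three cumulants are $1$, $2$ and $6$. For $\tilde X$ the positive root of $4z^2/(4-z^2)=1/2$ is $2/3$. So $\tilde K_k=(3/2)^k-(1/2)^k$, and the cumulants are $1$, $2$ and $13/2$. By \eqref{eq:explicit},
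$$
x_1=\tilde x_1=1,\qquad x_2=\tilde x_2=1+\sqrt2,\qquad x_3\approx3.847,\quad\tilde x_3\approx3.874.
$$

\end{document}
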